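# Root-$N$ minimum-distance estimation of correctly specified simulation models from noisy distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martinoli (2025) estimates a simulation model by smoothing noisy distances over the parameter space, and obtains a nonparametric rate when the criterion is twice differentiable. If the distance is a norm and the model is correctly specified and identified at first order, the criterion has a conical minimum and that theory does not apply. We treat this case with a kernel smoother on a stratified grid. We assume statistics with root-sample-size errors, a first-order expansion of their limits with quadratic remainder, and nearly symmetric simulation noise. With $N$ data points, $d$ parameters and $B$ simulated observations in total, the error is $O_{\mathbb P}(N^{-1/2}+B^{-2/(4+d)})$, whatever the norm. This rate is minimax among one-round designs. For estimators that see only the distances, the worst-case exponent $2/(4+d)$ cannot be improved even if the population statistics are quadratic polynomials. If $B=o(N^2)$, a number of rounds depending only on $d$ gives the optimal rate $N^{-1/2}+B^{-1/2}$. For weighted $\ell^1$ distances, such as Gray's, the estimator is asymptotically normal when the data statistics satisfy a central limit theorem and the budget lies in an explicit range.

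**Keywords:** Simulated minimum-distance; nonsmooth criterion; minimax rates.
**JEL classification:** C13; C14; C15

## 1 Introduction

The classical theory of simulation-based estimation (McFadden, 1989; Pakes and Pollard, 1989) reuses the same random draws at every parameter value. Many agent-based and network models do not permit this, and their simulated criterion is not stochastically equicontinuous. Martinoli (2025) proposes a remedy. One simulates a series of length $M$ at each of $P$ parameter values, records its distance from the $N$ observations, regresses these distances on $K$ basis functions, and minimizes the fit. Theorems 15 and 19 of that paper, which build on Seri, Centorrino, and Bernasconi (2019), give

$$|\widehat\theta-\theta^\star|=O_{\mathbb P}\Big(\zeta_1(K)\Big[\Big(\frac{(K\lambda_P)\wedge\tau_P}{P}\Big)^{1/2}+N_K\Big]\Big).\tag{1.1}$$

Here $\zeta_s(K)$ bounds the basis and its first $s$ derivatives, and $N_K$ is the approximation error in $C^1$. The quantities $\lambda_P$ and $\tau_P$ are the largest eigenvalue and the trace of the error covariance. Remark 20 there evaluates (1.1) as $\zeta_1(K)[(N\wedge M)^{-1/2}+N_K]$. Since $\zeta_1(K)$ diverges, this is slower than $N^{-1/2}$. Moreover, the proof needs a twice differentiable criterion and centered errors. Both conditions fail for a norm distance in a regular, correctly specified model.

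We study that case. We keep the two steps, smoothing and minimizing, but use a kernel smoother and one random point in each cell of a grid. Under the regularity conditions of Section 3, we obtain four results.

First, for any norm, the data error enters the rate with a constant factor instead of $\zeta_1(K)$ (Theorem 7). For Gray's (1988) distance, under the mixing and variance conditions of Lemma 5, the rate $N^{-1/2}$ is attained with sufficiently many runs of length only $\sqrt N\log^2N$.

Second, for weighted $\ell^1$ distances and suitable tuning, the estimator is asymptotically linear in the data statistics. It is therefore asymptotically normal when they are (Theorem 9).

Third, with nearly symmetric noise and a budget $B=PM$, the error is of order $N^{-1/2}+B^{-2/(4+d)}$. When $B=o(N^2)$, a few further rounds reduce it to $N^{-1/2}+B^{-1/2}$ (Corollary 11). Both rates are minimax, even against estimators that see all the simulated series (Theorem 12).

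Fourth, extra smoothness of the model does not help, in the worst case, a one-round estimator that sees only distances. The exponent $2/(4+d)$ remains optimal over quadratic population statistics (Theorem 13).

Several lines of work are close to ours. Pollard (1980) gives the limit theory of minimum-norm estimators when the model can be evaluated exactly. Forneron (2023) handles nonsmooth moments that have an $L^2$ modulus of continuity in the parameter, which independent draws rule out. Gutmann and Corander (2016) regress simulated discrepancies on the parameter within Bayesian optimization. Park (2023) develops inference from a quadratic metamodel for a simulated log-likelihood with a smooth mean.

In nonparametric regression with $n$ observations, the minimizer of a strongly convex $s$-smooth function can be located at the rate $n^{-(s-1)/(2s+d)}$ under a passive design (Tsybakov, 1990; Akhavan, Gogolashvili, and Tsybakov, 2022). Under an active design the rate is $n^{-(s-1)/(2s)}$ (Polyak and Tsybakov, 1990; Belitser, Ghosal, and van Zanten, 2012). Our two simulation rates are the squares of these at $s=2$. In one dimension, an isolated kink of an otherwise $s$-smooth function can be located at the rate $n^{-s/(2s+1)}$ (Goldenshluger, Tsybakov, and Zeevi, 2006; Cheng and Raimondo, 2008). Our exponent agrees with this for $d=1$ and $s=2$. Our cone, however, is multivariate and of unknown shape, further kinks may accumulate at its apex, and the noise enters inside the norm. Theorem 13 shows that the gain from $s>2$ then disappears. To our knowledge, Theorems 7, 9 and 13 are new.

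We borrow several tools. Stratified sampling goes back to Haber (1966), and smoothing an absolute loss by convolution is familiar from quantile regression (Fernandes, Guerre, and Horta, 2021). Sampling again near a preliminary estimate follows Belitser, Ghosal, and van Zanten (2012). Theorem 12 is a standard two-point argument in the manner of Stone (1980). Theorem 13 uses Radon inversion, as Ongie et al. (2020) do for neural networks.

Section 2 explains why differentiability fails. Section 3 sets out the model and the estimator, and Section 4 states the results. Section 5 discusses their limits, and Section 6 contains the proofs.

## 2 Violation of the differentiability condition

Let $\mu(\theta)$ be the population value of the statistics being matched, and let the data be generated at $\theta^\star$. The limiting criterion is $f(\theta)=\|\mu(\theta)-\mu(\theta^\star)\|$. If $\mu$ is smooth, with derivative $G$ at $\theta^\star$, then

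$$f(\theta^\star+u)=\|Gu\|+O(|u|^2).$$

Thus $f$ is differentiable at $\theta^\star$ only if $G=0$, and otherwise Assumption 17 of Martinoli (2025) fails. Squaring repairs this for a Hilbert norm but not for an $\ell^1$ norm, as $(|u_1|+|u_2|)^2$ shows. The errors are not centered either. The simulated distance at $\theta^\star$ has a positive mean, unless it vanishes almost surely, whereas $f(\theta^\star)=0$.

The cone $u\mapsto\|Gu\|$ nevertheless has two useful properties. Smoothing it with bandwidth $h$ produces curvature of order $1/h$, which cancels the factor $1/h$ paid for differentiating the noise. It is also even, so smoothing does not move its minimizer, and the smoothing bias comes only from the $O(h^2)$ remainder. Our upper bounds rest on these two facts.

## 3 Econometric framework

### 3.1 Distributional distance

Let $\Theta=[0,1]^d$, let $|\cdot|$ be the Euclidean norm, and let $(\mathcal X,\|\cdot\|)$ be a separable Banach space. The data give a statistic $T^y\in\mathcal X$. A run of length $M$ at $\theta$ gives $T(\theta)\in\mathcal X$. For a map $\mu:\Theta\to\mathcal X$ we write

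$$T^y=\mu(\theta^\star)+\eta,\qquad T(\theta)=\mu(\theta)+\xi(\theta),\qquad f(\theta)=\|\mu(\theta)-\mu(\theta^\star)\|.$$

The leading case is $\mathcal X=\ell^1(w)$, with norm $\|x\|=\sum_jw_j|x_j|$ and finitely or countably many weights $w_j>0$. Gray's distance is obtained as follows. Let $A_j$ be an event depending on $k_j$ consecutive observations of a stationary process, and let $\mu_j(\theta)$ be its probability. Let $T_j(\theta)$ be its frequency over the $M-k_j+1$ windows of the run, or zero if $k_j>M$. Define $T^y$ in the same way from the data.

### 3.2 Data generating process

Divide $\Theta$ into $P=m^d$ cubic cells of side $1/m$. Draw $\theta_i$ uniformly in cell $i$, run the model there, and record only

$$Y_i=\|T(\theta_i)-T^y\|,\qquad i=1,\dots,P.$$

The pairs $(\theta_i,T(\theta_i))$ are independent of each other and of the data, so no draw is recycled. Fix positive constants $\kappa$, $L$ and $r_0$.

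**Assumption 1.** *The model satisfies the following conditions:*

1. *$\theta^\star\in[r_0,1-r_0]^d$;*
2. *$f(\theta)\ge\kappa|\theta-\theta^\star|$ on $\Theta$;*
3. *there is a linear map $G:\mathbb R^d\to\mathcal X$ with $\|Gu\|\le L|u|$ such that $\|\mu(\theta^\star+u)-\mu(\theta^\star)-Gu\|\le L|u|^2$ for $|u|\le r_0$.*

*Remark 2.* Given condition 3, condition 2 holds for some $\kappa$ if $\mu$ is continuous, $f$ vanishes only at $\theta^\star$, and $G$ is injective. Conversely, the assumption implies $\|Gu\|\ge\kappa|u|$. No smoothness of the norm is required.

**Assumption 3.** *The simulation noise satisfies the following conditions:*

1. *$\mathbb E\|\xi(\theta)\|^2\le L^2/M$ for all $\theta\in\Theta$;*
2. *there are a number $b_M\in[0,L/\sqrt M]$ and a random element $\xi^\circ$, distributed as $-\xi^\circ$ and with $\mathbb E\|\xi^\circ\|\le L/\sqrt M$, such that for $|\theta-\theta^\star|\le r_0$*

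$$\sup_{x\in\mathcal X}\big|\mathbb E\|x+\xi(\theta)\|-\mathbb E\|x+\xi^\circ\|\big|\le b_M+\frac{L|\theta-\theta^\star|}{\sqrt M}.$$

*Remark 4.* Condition 1 implies condition 2 with $\xi^\circ=0$ and $b_M=L/\sqrt M$. The role of $b_M$ is to measure the gain from approximate symmetry of the noise. The next lemma quantifies this gain for time series. It is a mean central limit theorem of a known type (see Dedecker and Rio, 2008), which we prove in order to control the dependence on $j$.

**Lemma 5.** *Consider Gray's distance. Suppose that the simulated process is stationary and absolutely regular, with coefficients $\beta(t)\le\beta_0e^{-\beta_1t}$ for some $\beta_1>0$, uniformly in $\theta$. Let $\sigma_j^2(\theta)$ be the long-run variance of the indicators of $A_j$. Suppose that, for $|\theta-\theta^\star|\le r_0$,*

$$\sigma_j(\theta)\ge s_j,\qquad|\sigma_j(\theta)-\sigma_j(\theta^\star)|\le l_j|\theta-\theta^\star|,$$

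*where $0<s_j\le1$ and $\sum_jw_j(l_j+k_j^2/s_j^2)<\infty$. Then Assumption 3 holds for some $L$, with $b_M=C\log^2(2M)/M$.*

Let $\phi$ be a radial $C^\infty$ probability density on $\mathbb R^d$, positive on the open unit ball and zero elsewhere. For a bandwidth $h$, put $\Theta_h=[h,1-h]^d$ and define

$$\widehat f_h(\theta)=\frac1{Ph^d}\sum_{i=1}^PY_i\,\phi\Big(\frac{\theta_i-\theta}h\Big),\qquad\widehat\theta\in\arg\min_{\theta\in\Theta_h}\widehat f_h(\theta).\tag{3.1}$$

Any measurable minimizer may be used.

## 4 Theoretical results

The contribution of simulation and smoothing to the error is measured by

$$r:=h^2+b_M+\frac{P^{-1/d}+M^{-1/2}}{\sqrt{Ph^d}}.\tag{4.1}$$

**Assumption 6.** *The tuning parameters satisfy $h\to0$, $Mh^2\to\infty$ and $Ph^d\to\infty$.*

This implies $r/h\to0$. Our main result is the following.

**Theorem 7.** *Under Assumptions 1, 3 and 6, there is $C=C(d,\phi,\kappa,L)$ such that, for all $x\ge1$,*

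$$\mathbb P\big\{|\widehat\theta-\theta^\star|>C(\|\eta\|+xr)\ \big|\ \text{data}\big\}\le x^{-2}+o(1).$$

*The $o(1)$ term is uniform over the data, the norm, and all models with the given constants. In particular, if $\|\eta\|=O_{\mathbb P}(N^{-1/2})$, then*

$$|\widehat\theta-\theta^\star|=O_{\mathbb P}(N^{-1/2}+r).$$

*Remark 8.* Let $\|\eta\|=O_{\mathbb P}(N^{-1/2})$. Without any symmetry, the choice $h=M^{-1/4}$ and $P\ge M^{d/2}$ gives the rate $(N\wedge M)^{-1/2}$. This is the bound of Remark 20 in Martinoli (2025) with both $\zeta_1(K)$ and $N_K$ removed. Under Lemma 5, the shorter of the two series no longer sets the rate. Taking $h=N^{-1/4}$, $M\asymp\sqrt N\log^2N$ and $P$ large enough gives $N^{-1/2}$.

We next give the limit distribution. When $\mathcal X=\ell^1(w)$, write $(Gu)_j=G_j'u$ with $G_j\in\mathbb R^d$. Put $g_j=G_j/|G_j|$, with $g_j=0$ if $G_j=0$, and let $H=\sum_jw_j|G_j|\,g_jg_j'$.

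**Theorem 9.** *Let $\mathcal X=\ell^1(w)$, and let Assumptions 1, 3 and 6 hold for a fixed model. Suppose that:*

1. *$\mathbb E\eta_j^2\le c_j^2/N$, where $\sum_jw_jc_j<\infty$;*
2. *the finite-dimensional distributions of $\sqrt N\eta$ converge to those of a centered Gaussian sequence with covariances $\Gamma_{jk}$;*
3. *$Nh^2\to\infty$ and $\sqrt N\,r\to0$.*

*Then $H$ is positive definite and*

$$\sqrt N(\widehat\theta-\theta^\star)=H^{-1}\sum_jw_jg_j\sqrt N\eta_j+o_{\mathbb P}(1)\ \Rightarrow\ \mathcal N(0,H^{-1}\Omega H^{-1}),$$

*where $\Omega=\sum_{j,k}w_jw_k\Gamma_{jk}\,g_jg_k'$.*

*Remark 10.* Conditions 1 and 2 hold in the setting of Lemma 5 when the data are generated at $\theta^\star$. The first follows from (6.1) below. The second is the central limit theorem for bounded stationary sequences with summable mixing coefficients (Ibragimov, 1962). The limit is that of a moment estimator with weights $w_j/|G_j|$, and it does not depend on the kernel. By contrast, the exact minimizer of the distance has the limit described by Pollard (1980). For $d=1$ that limit is a weighted median of Gaussian variables, which is not Gaussian in general.

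We now allocate a budget of order $B$ simulated observations. Suppose that

$$b_M\le LM^{-(2+d)/(4+d)},\tag{4.2}$$

which Lemma 5 guarantees in every dimension. Given $h$, use the design

$$m=\lceil h^{-(4+d)/(2+d)}\rceil,\qquad P=m^d,\qquad M=m^2.\tag{4.3}$$

Let $\widehat\theta^{(0)}$ be the estimator (3.1) with $h_0=B^{-1/(4+d)}$. Put $\bar k=\lceil\log(1+d/4)/\log(3/2)\rceil$. For $k=1,\dots,\bar k$, set $h_k=\max(h_{k-1}^{3/2},B^{-1/4})$ and take the design (4.3) for $h_k$. Make fresh runs only in the cells that meet the ball of radius $2h_k$ around $\widehat\theta^{(k-1)}$. Let $\widehat\theta^{(k)}$ minimize $\widehat f_{h_k}$ over the points of $\Theta_{h_k}$ within $h_k$ of $\widehat\theta^{(k-1)}$.

**Corollary 11.** *Suppose that Assumptions 1 and 3 and condition (4.2) hold, that $\|\eta\|=O_{\mathbb P}(N^{-1/2})$, and that $N,B\to\infty$. The procedure uses $O(B)$ simulated observations, and:*

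1. *$|\widehat\theta^{(0)}-\theta^\star|=O_{\mathbb P}(N^{-1/2}+B^{-2/(4+d)})$;*
2. *if $B=o(N^2)$, then $|\widehat\theta^{(\bar k)}-\theta^\star|=O_{\mathbb P}(N^{-1/2}+B^{-1/2})$;*
3. *if $\mathcal X=\ell^1(w)$ and conditions 1 and 2 of Theorem 9 hold, its conclusion applies to $\widehat\theta^{(0)}$ when $N^{1+d/4}\ll B\ll N^{2+d/2}$, and to $\widehat\theta^{(\bar k)}$ when $N\ll B\ll N^2$.*

These rates cannot be improved. A *one-round design* consists of $P$ points and a run length $M$ with $PM\le B$. The points may be random, but they are independent of the data and are chosen before any run. A *sequential design* uses at most $B$ simulated observations, at points that may depend on everything seen so far.

Let $\mathcal B$ be the following class of models. Observations are i.i.d. vectors of $d$ independent Bernoulli variables with means $\mu(\theta)$, and the data are generated at $\theta^\star$. The statistic is the vector of frequencies, with the $\ell^1$ norm. Assumptions 1 and 3 and condition (4.2) hold.

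**Theorem 12.** *There are $\kappa,L,r_0,c>0$, depending only on $d$, such that the following holds for all large $N$ and $B$. For every one-round design and every estimator $\widetilde\theta$ based on the data and the complete simulated series,*

$$\sup_{\mathcal B}\mathbb P\{|\widetilde\theta-\theta^\star|\ge c(N^{-1/2}+B^{-2/(4+d)})\}\ge\tfrac14.$$

*For sequential designs the same holds with $B^{-1/2}$ in place of $B^{-2/(4+d)}$.*

One might expect a smoother $\mu$ and a richer sieve to give a better one-round exponent. The last theorem shows that this is false when only distances are recorded. Fix any infinite sequence of positive weights. Let $\mathcal Q$ be the set of pairs $(\mu,\theta^\star)$ that satisfy Assumption 1 in $\ell^1(w)$ and for which $\mu$ has finitely many nonzero coordinates, each a polynomial of degree at most two.

**Theorem 13.** *Let $U_i$ be i.i.d., independent of the design, with a density $p$ such that $\int(\sqrt{p(x)}-\sqrt{p(x-a)})^2dx\le Ia^2$ for all $a$. There are $\kappa,L,r_0$ depending only on $d$, and $c=c(d,I)>0$, such that the following holds for all large $B$. For every one-round design and every estimator $\widetilde\theta$ based on the pairs $(\theta_i,Y_i)$, where $Y_i=f(\theta_i)+M^{-1/2}U_i$,*

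$$\sup_{\mathcal Q}\mathbb P\{|\widetilde\theta-\theta^\star|\ge cB^{-2/(4+d)}\}\ge\tfrac14.$$

*Remark 14.* Gaussian $U_i$ give an instance of the regression model (3.2) of Martinoli (2025). Gamma$(3,1)$ variables give an instance of ours. To see this, take $\eta=0$ and put the noise $\pm U_i/(w_j\sqrt M)$, with a fair sign, in an unused coordinate $j$. Then $Y_i$ has the stated form, and Assumption 3 holds with $b_M=0$ and any $L\ge4$. So $\widehat\theta^{(0)}$ attains the lower bound in this experiment.

*Remark 15.* Theorem 7 does not cover a smooth criterion with a positive minimum, to which (1.1) can apply. In that case a routine argument sharpens (1.1) for the original sieve estimator $\widehat f_K$. In addition to the assumptions of Martinoli (2025), suppose that $\theta^\star$ is interior, that the normalized Gram matrix has eigenvalues bounded away from zero, that $N_K\to0$, and that $\zeta_2(K)^2((K\lambda_P)\wedge\tau_P)/P\to0$. Then $e_K=\widehat f_K-\mathbb E\widehat f_K$ is $o_{\mathbb P}(1)$ in $C^2$, and $\mathbb E|\nabla e_K(\theta^\star)|^2\le C\zeta_1(K)^2\lambda_P/P$. Consistency and the first-order condition give

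$$c|\widehat\theta-\theta^\star|\le|\nabla f(\widehat\theta)|\le CN_K+|\nabla e_K(\theta^\star)|+o_{\mathbb P}(1)|\widehat\theta-\theta^\star|.$$

The error is therefore $O_{\mathbb P}(\zeta_1(K)\sqrt{\lambda_P/P}+N_K)$.

## 5 Conclusion

In a regular, correctly specified model, smoothing independently simulated distances is compatible with root-$N$ estimation. With nearly symmetric noise, one number per run is enough to reach the minimax rate. The budget needed for root-$N$ accuracy is of order $N^{1+d/4}$ in one round and of order $N$ in a few rounds.

The results have three limits. Theorems 7 and 9 concern the kernel estimator (3.1), and we do not claim them for polynomial least squares. They do not give consistency for a pseudo-true value under fixed misspecification. Theorem 13 is a worst case over general statistics, with no bound on their number, and it does not exclude gains from the particular structure of event frequencies. We also leave the finite-sample choice of $h$ and numerical comparisons to future work.

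## 6 Proofs

Below, $c$ and $C$ are positive constants that may change from line to line.

### 6.1 Proof for the distributional distance

*Proof of Lemma 5.* Fix $j$ and $\theta$, and write $k=k_j$ and $\sigma=\sigma_j(\theta)$. Let $X_t$ be the centered indicator of $A_j$ on the window starting at $t$. Its autocovariances are bounded by 1 and decay geometrically beyond lag $k$. Also $|\xi_j|\le1$, which covers the case $k>M/2$. Hence

$$\sigma^2\le Ck,\qquad\mathbb E\xi_j^2\le Ck/M.\tag{6.1}$$

Minkowski's inequality gives condition 1 of Assumption 3.

Let $Z$ be standard normal and put $\xi_j^\circ=\sigma_j(\theta^\star)Z/\sqrt M$. Take $\ell=k+\lceil C_1\log(2M)\rceil$, with $C_1$ so large that $\sum_{t\ge\ell-k}\beta(t)\le M^{-3}$. We claim that, for $|\theta-\theta^\star|\le r_0$, the Wasserstein distance $W_1$ satisfies

$$W_1(\xi_j,\sigma Z/\sqrt M)\le C\ell^2/(s_j^2M).\tag{6.2}$$

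This suffices. Indeed, $W_1(\sigma Z/\sqrt M,\xi_j^\circ)\le l_j|\theta-\theta^\star|/\sqrt M$ and the map $z\mapsto|x_j+z|$ is 1-Lipschitz. Summing over $j$ with weights $w_j$ gives condition 2.

If $\ell>M/2$, then (6.2) follows from (6.1). Otherwise put $M'=M-k+1$, $W=\sum_{t=1}^{M'}X_t$ and $v=M'\sigma^2$. For a 1-Lipschitz function $q$, the Stein equation

$$v\psi'(x)-x\psi(x)=q(x)-\mathbb Eq(\sqrt vZ)$$

has a solution with $|\psi|\le2$, $|\psi'|\le v^{-1/2}$ and $|\psi''|\le2/v$. This is Lemma 2.4 of Chen, Goldstein, and Shao (2011), after rescaling.

Let $V_t$ and $\widetilde V_t$ be the sums of the $X_s$, $1\le s\le M'$, over $|s-t|\le\ell$ and $|s-t|\le2\ell$ respectively. Taylor's formula gives

$$\mathbb E[W\psi(W)]=\sum_t\mathbb E[X_t\psi(W-V_t)]+\sum_t\mathbb E[X_tV_t\psi'(W-\widetilde V_t)]+O(M'\ell^2/v).$$

Consider a block of the process, together with the past and the future at distance at least $\ell-k$ from it. Their joint law is within $3\beta(\ell-k)$ in total variation of the law under which the block is independent of the other two. The first sum is therefore $O(M^{-2})$. In the second sum we may factor each expectation, at a total cost of $O(\ell M^{-2}v^{-1/2})$. We may then replace $\mathbb E\psi'(W-\widetilde V_t)$ by $\mathbb E\psi'(W)$, at a total cost of $O(M'\ell^2/v)$. Finally, $\sum_t\mathbb E[X_tV_t]=v+O(\ell^2)$. Hence

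$$|\mathbb E[v\psi'(W)-W\psi(W)]|\le C\ell^2/s_j^2.$$

This bounds $W_1(W,\sqrt vZ)$. Dividing by $M'\ge M/2$ and using $\sigma|M'^{-1/2}-M^{-1/2}|\le Ck^2/M$ proves (6.2). Q.E.D.

### 6.2 Proof of consistency

In Sections 6.2 and 6.3 we condition on the data, so $\eta$ is fixed. Assumptions 1, 3 and 6 are in force, and statements hold far enough along the sequence in Assumption 6, uniformly over models. Write $n=Ph^d$ and $\xi_i=\xi(\theta_i)$.

**Lemma 16.** *There is $R_0=R_0(d,\phi,\kappa,L)\ge1$ such that $|\widehat\theta-\theta^\star|\le R_0(h+\|\eta\|)$ with probability $1-o(1)$, uniformly in $\eta$.*

*Proof.* At most $Cn$ cells meet the ball of radius $h$ around $\theta^\star$. The average of $\|\xi_i\|$ over these cells has mean at most $L/\sqrt M=o(h)$. Since $Y_i\le f(\theta_i)+\|\eta\|+\|\xi_i\|$, with probability $1-o(1)$ we have

$$\widehat f_h(\theta^\star)\le C(h+\|\eta\|).\tag{6.3}$$

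For a lower bound, group the cells into cubic blocks of $q^d$ cells, where $q=\lfloor mh/(4\sqrt d)\rfloor\to\infty$. Discard the incomplete blocks at the boundary. Each block has diameter at most $h/4$ and at least $cn$ cells, and the blocks cover $\Theta_h$.

Let $Q$ be a block at distance $D_Q\ge h$ from $\theta^\star$. Call a cell $i$ of $Q$ bad if $\|\xi_i\|>\kappa D_Q/2$. These events are independent, and each has probability at most $p_Q=4L^2/(\kappa^2MD_Q^2)=o(1)$. The probability that at least half the cells of $Q$ are bad is at most

$$(4p_Q)^{q^d/2}\le(4p_Q)^d\le C(Mh^2)^{-d}(h/D_Q)^{2d}.$$

There are $O(k^{d-1})$ blocks with $kh\le D_Q<(k+1)h$, so these probabilities sum to $o(1)$.

Suppose that no such block has half its cells bad. Let $\theta\in\Theta_h$ satisfy $|\theta-\theta^\star|\ge2h$, and let $Q$ be its block. Then $D_Q\ge|\theta-\theta^\star|/2$. Every good cell of $Q$ has $Y_i\ge\kappa D_Q/2-\|\eta\|$ and $\phi((\theta_i-\theta)/h)\ge c$. All other terms of (3.1) are nonnegative, so

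$$\widehat f_h(\theta)\ge c\,\big(\kappa|\theta-\theta^\star|/4-\|\eta\|\big)_+.$$

Comparison with (6.3) proves the lemma. Q.E.D.

### 6.3 Proof of the rate of convergence

Define

$$S(t)=h^{-1}\widehat f_h(\theta^\star+ht),\qquad\bar S(t)=\mathbb ES(t),\qquad S_0(t)=\int\|Gv\|\,\phi(v-t)\,dv.$$

Put $R=2R_0$. For a smooth function $g$, let $\|g\|_R=\sup_{|t|\le R}(|g|+|\nabla g|+|\nabla^2g|_{\rm op})$.

**Lemma 17.** *There is $c_0=c_0(d,\phi,\kappa,L)>0$ such that $\nabla^2S_0(t)\succeq c_0I_d$ for $|t|\le1/4$, and $S_0(t)-S_0(0)\ge c_0/32$ for $|t|\ge1/4$.*

*Proof.* Fix a unit vector $e$. For $z\perp e$, the function $\psi_z(s)=\|G(z+se)\|$ is convex, so $\psi_z''$ is a nonnegative measure. Integration by parts gives

$$e'\nabla^2S_0(t)e=\int_{e^\perp}\int\phi(z+se-t)\,\psi_z''(ds)\,dz,$$

where the outer integral is absent if $d=1$.

Let $|z|\le\kappa/(8L)\le1/8$. Then $\psi_z(\pm1/4)-\psi_z(0)\ge\kappa/8$, and hence $\psi_z''([-1/4,1/4])\ge\kappa$. For $|s|,|t|\le1/4$ we have $|z+se-t|\le3/4$, and $\phi$ is bounded below on that ball. This proves the first claim. The second follows because $S_0$ is even and convex. Q.E.D.

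Let $\Phi(x)=\mathbb E\|x+\xi^\circ\|$. This function is even and 1-Lipschitz, and $|\Phi(x)-\|x\||\le L/\sqrt M$. Put

$$\Lambda(\eta)=-\int\Phi(hGv-\eta)\nabla\phi(v)\,dv.$$

**Lemma 18.** *If $\|\eta\|\le h$, then:*

1. *$\mathbb E\|S-\bar S\|_R^2\le C(r/h)^2$;*
2. *$\|\bar S-S_0\|_R\le C(r+\|\eta\|+M^{-1/2})/h$;*
3. *$|h\nabla\bar S(0)-\Lambda(\eta)|\le Cr$ and $|\Lambda(\eta)|\le C\|\eta\|$.*

*Proof.* Put $v_i=(\theta_i-\theta^\star)/h$, and let $\bar v_i$ be the center of cell $i$ in the same coordinates. For $|t|\le R$ and a multi-index $\alpha$,

$$\partial^\alpha S(t)=\frac{(-1)^{|\alpha|}}{nh}\sum_iY_i\,\partial^\alpha\phi(v_i-t).$$

The terms are independent, and only a fixed set of at most $Cn$ cells contributes. For these cells, the constant $\bar Y_i=\|hG\bar v_i-\eta\|$ is at most $Ch$, and

$$|Y_i-\bar Y_i|\le C(m^{-1}+h^2)+\|\xi_i\|,\qquad|\partial^\alpha\phi(v_i-t)-\partial^\alpha\phi(\bar v_i-t)|\le\frac{C_\alpha}{mh}.$$

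Each term therefore has variance at most $C_\alpha(m^{-1}+h^2+M^{-1/2})^2$. Hence $\operatorname{Var}\partial^\alpha S(t)\le C_\alpha(r/h)^2$. Integrate over the ball $|t|\le R$ and sum over $|\alpha|\le d+3$. The Sobolev embedding of $H^{d+3}$ into $C^2$ on that ball gives claim 1.

Next, let $F(\theta)=\mathbb E\|\mu(\theta)-\mu(\theta^\star)-\eta+\xi(\theta)\|$. Since $\theta_i$ is uniform on a cell of volume $1/P$,

$$\bar S(t)=h^{-1}\int F(\theta^\star+hv)\,\phi(v-t)\,dv.$$

For $|v|\le R+1$, Assumptions 1 and 3 and the inequality $M^{-1/2}\le h$ give

$$|F(\theta^\star+hv)-\Phi(hGv-\eta)|\le C(h^2+b_M+hM^{-1/2})\le Cr.$$

Also $|\Phi(hGv-\eta)-h\|Gv\||\le\|\eta\|+L/\sqrt M$. Derivatives in $t$ fall on $\phi$, so claim 2 and the first part of claim 3 follow.

Finally, $\Lambda(0)=0$ because $\Phi$ is even and $\nabla\phi$ is odd. The Lipschitz property of $\Phi$ then gives $|\Lambda(\eta)|\le C\|\eta\|$. Q.E.D.

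*Proof of Theorem 7.* Fix a small $\epsilon\in(0,1)$. If $\|\eta\|>\epsilon h$, Lemma 16 gives $|\widehat\theta-\theta^\star|\le R_0(1+1/\epsilon)\|\eta\|$ with probability $1-o(1)$, as required.

Suppose that $\|\eta\|\le\epsilon h$, and put $\widehat t=(\widehat\theta-\theta^\star)/h$. By Lemmas 16 and 18 we can choose $\epsilon=\epsilon(d,\phi,\kappa,L)$ so that, with probability $1-o(1)$,

$$|\widehat t|\le R,\qquad\|S-S_0\|_R\le c_0/100.$$

On this event, $S(\widehat t)\le S(0)$ implies $S_0(\widehat t)-S_0(0)\le c_0/50$. Lemma 17 then gives $|\widehat t|<1/4$. Thus $\widehat\theta$ is interior to $\Theta_h$ and $\nabla S(\widehat t)=0$. Since $\nabla^2S\succeq(c_0/2)I_d$ on the ball of radius $1/4$,

$$|\widehat\theta-\theta^\star|\le\frac{2h}{c_0}|\nabla S(0)|\le C\big(\|\eta\|+r+h\|S-\bar S\|_R\big),$$

by claim 3 of Lemma 18. Claim 1 and Markov's inequality complete the proof. Q.E.D.

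### 6.4 Proof of asymptotic normality and of the budget rates

*Proof of Theorem 9.* Let $V$ have density $\phi$, and let $\phi_1$ be the density of its first coordinate. The function $\phi_1$ is smooth and even, has compact support, and satisfies $\phi_1(0)>0$. By radial symmetry, $g_j'V$ has density $\phi_1$ whenever $G_j\ne0$. All sums below run over these $j$.

Since $\sum_jw_j|G_j|\le dL$, we may differentiate $S_0(t)=\sum_jw_j\mathbb E|G_j'(t+V)|$ term by term:

$$\nabla S_0(t)=2\sum_jw_jG_j\int_0^{g_j't}\phi_1(x)\,dx,\qquad\nabla^2S_0(0)=2\phi_1(0)H.$$

Lemma 17 shows that $H$ is positive definite.

Conditions 1 and 3 give $\|\eta\|=O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(h)$. The preceding proof then gives $\|S-S_0\|_R=o_{\mathbb P}(1)$ and $\widehat t=o_{\mathbb P}(1)$, with $\nabla S(\widehat t)=0$ on an event of probability tending to one. Expanding the gradient and using Lemma 18, we obtain

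$$\widehat\theta-\theta^\star=-\big(2\phi_1(0)H+o_{\mathbb P}(1)\big)^{-1}\big(\Lambda(\eta)+O_{\mathbb P}(r)\big).\tag{6.4}$$

It remains to linearize $\Lambda$. Take $V$ independent of $\xi^\circ$. With $\eta$ held fixed, integration by parts gives

$$\Lambda(\eta)=h\sum_jw_jG_j\,\mathbb E\operatorname{sign}(hG_j'V+\xi_j^\circ-\eta_j).$$

The variable $g_j'V+\xi_j^\circ/(h|G_j|)$ is symmetric and has density $x\mapsto\mathbb E\phi_1(x-\xi_j^\circ/(h|G_j|))$. Consequently,

$$\Lambda(\eta)=-2\sum_jw_jg_j\eta_j\omega_j,\qquad\omega_j=\int_0^1\mathbb E\,\phi_1\Big(\frac{s\eta_j-\xi_j^\circ}{h|G_j|}\Big)ds,$$

where the expectation is over $\xi^\circ$.

The $\omega_j$ are bounded by $\sup\phi_1$. For each fixed $j$ we have $\eta_j=o_{\mathbb P}(h)$ and $\mathbb E|\xi_j^\circ|=o(h)$, so $\omega_j\to\phi_1(0)$ in probability. By condition 1, $\sqrt N\sum_{j>J}w_j|\eta_j|$ has $L^2$ norm at most $\sum_{j>J}w_jc_j$, which tends to zero as $J\to\infty$. Hence

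$$\Lambda(\eta)=-2\phi_1(0)\sum_jw_jg_j\eta_j+o_{\mathbb P}(N^{-1/2}).$$

Together with (6.4) and $\sqrt Nr\to0$, this is the stated expansion. Condition 2 and the same tail bound give the Gaussian limit. Q.E.D.

*Proof of Corollary 11.* Under (4.3) we have $mh\to\infty$ as $h\to0$, so Assumption 6 holds. The last term of (4.1) equals $2m^{-1-d/2}h^{-d/2}\le2h^2$, and (4.2) gives $b_M\le Lh^2$. Hence $r\le Ch^2$.

Round 0 costs $m^{2+d}\le Ch_0^{-4-d}=CB$ observations. Round $k\ge1$ costs at most $C(mh_k)^dm^2\le Ch_k^{-4}\le CB$. Theorem 7 gives claim 1.

For claim 2, imagine that round $k$ is simulated in every cell, and let $\check\theta^{(k)}$ be any resulting minimizer over $\Theta_{h_k}$. By Theorem 7 its error is $O_{\mathbb P}(N^{-1/2}+h_k^2)$. This is $o_{\mathbb P}(h_k)$, because $h_k\ge B^{-1/4}$ and $B=o(N^2)$. By induction, the error of $\widehat\theta^{(k-1)}$ is $O_{\mathbb P}(N^{-1/2}+h_{k-1}^2)$, which is also $o_{\mathbb P}(h_k)$.

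With probability tending to one, $\check\theta^{(k)}$ therefore lies in the search set of round $k$. In that case $\widehat\theta^{(k)}$ is itself a minimizer over $\Theta_{h_k}$, and Theorem 7 applies to it. Since $h_{\bar k}=B^{-1/4}$, claim 2 follows.

In claim 3, the two ranges of $B$ ensure condition 3 of Theorem 9 for $h_0$ and $h_{\bar k}$ respectively. Q.E.D.

### 6.5 Proof of the lower bounds

We use the two-point bound (Tsybakov, 2009, Chapter 2). Suppose that two models have parameters $\delta$ apart, and that the laws of their observations are within $1/2$ in total variation. Then every estimator errs by at least $\delta/2$, with probability at least $1/4$, under one of the two. The squared total variation is bounded by the Kullback–Leibler divergence and by the squared Hellinger distance.

Put $h=B^{-1/(4+d)}$ and $\delta=\epsilon h^2$, where $\epsilon>0$ is a small constant. Fix a unit vector $e$. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $|u|\le1/2$ and 0 for $|u|\ge1$. For a one-round design, averaging over $[1/3,2/3]^d$ gives a point $\theta_0$ in this cube with

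$$\mathbb E\,\#\{i:|\theta_i-\theta_0|\le h\}\le P(6h)^d.\tag{6.5}$$

For a sequential design, take any $\theta_0$ in the cube. We write $u=\theta-\theta_0$ and take $r_0=1/4$.

*Proof of Theorem 12.* Consider

$$\mu_0(\theta)=\tfrac12\mathbf 1+\tfrac18u,\qquad\mu_1(\theta)=\tfrac12\mathbf 1+\tfrac18\big(u-\delta\chi(u/h)e\big),$$

with true parameters $\theta_0$ and $\theta_0+\delta e$. The perturbation has first derivatives of order $\epsilon h$ and second derivatives of order $\epsilon$. Hence Assumption 1 holds with constants depending only on $d$. All means lie in $[1/4,3/4]$, so Lemma 5 gives Assumption 3 and (4.2).

The data have the same law in both models. By (6.5), the divergence between the laws of the simulations is at most $C\delta^2MPh^d\le C\epsilon^2$. This gives the term $B^{-2/(4+d)}$.

Next compare $(\mu_0,\theta_0)$ with each of

$$\big(\mu_0,\ \theta_0+\epsilon N^{-1/2}e\big),\qquad\big(\mu_0(\cdot-\epsilon B^{-1/2}e),\ \theta_0+\epsilon B^{-1/2}e\big).$$

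The first changes only the law of the data. The second changes only the simulator, with divergence at most $C\epsilon^2/B$ per observation. By the chain rule, both total divergences are at most $C\epsilon^2$ under any sequential design. They give the terms $N^{-1/2}$ and $B^{-1/2}$. The larger of two terms is at least half their sum, which completes the proof. Q.E.D.

For Theorem 13 we need a representation by ridge functions. Let $\nu$ be the uniform probability measure on the sphere $\mathbb S^{d-1}$. In the rest of the section, $b$ ranges over this sphere and $s$ over $\mathbb R$.

**Lemma 19.** *Let $a$ be a smooth real function supported in $\{|u|\le2\}$. Then*

$$a(u)=\iint|b'u-s|\,\widetilde a(b,s)\,ds\,\nu(db),\qquad|\widetilde a(b,s)|\le C_d\|a\|_{C^{d+3}}(1+|s|)^{-4}.$$

*Proof.* Fourier inversion in polar coordinates gives $a(u)=\int a_b(b'u)\,\nu(db)$, where

$$a_b(x)=c_d\int_{\mathbb R}\widehat a(tb)|t|^{d-1}e^{itx}dt$$

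is real. The function $t\mapsto\widehat a(tb)$ and its first four derivatives are bounded by $C\|a\|_{C^{d+3}}(1+|t|)^{-d-3}$. Hence $\widehat a(tb)|t|^{d+1}$ and its fourth distributional derivative are finite measures, with total variation at most $C\|a\|_{C^{d+3}}$. (For $d=2$ the latter has an atom at zero.) It follows that $|a_b''(x)|\le C\|a\|_{C^{d+3}}(1+|x|)^{-4}$.

By the Riemann–Lebesgue lemma, $a_b$ and $a_b'$ vanish at $\pm\infty$. Therefore

$$a_b(x)=\int_{-\infty}^x(x-s)a_b''(s)\,ds=\int_x^\infty(s-x)a_b''(s)\,ds.$$

Average the two expressions and take $\widetilde a(b,s)=a_b''(s)/2$. Q.E.D.

*Proof of Theorem 13.* We build two criteria whose zeros are $\delta$ apart and which agree outside a ball of radius $h$. We then approximate both by norms of quadratic maps. Put $D=\sqrt d$. For a measure $\pi$ on $\mathbb S^{d-1}\times\mathbb R$, write $J_\pi(u)=\int|b'u-s|\,\pi(db,ds)$.

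*Step 1: the first criterion.* Define the probability measure

$$\pi_0(db,ds)=\frac{h^2}{2(h^2+s^2)^{3/2}}\,ds\,\nu(db).$$

The integral of $|x-s|$ against this density in $s$ equals $\sqrt{h^2+x^2}$. Indeed, both functions are even, have the same second derivative, and equal $h$ at zero. Thus

$$F_0(u):=1+J_{\pi_0}(u)=1+h\,g(|u|/h),\qquad g(t)=\int\sqrt{1+t^2b_1^2}\;\nu(db).$$

For every $k$ we have $|x^k(d/dx)^k\sqrt{1+x^2}|\le C_k(1+|x|)$, and so $|t^kg^{(k)}(t)|\le C_k(1+t)$. It follows that

$$|\partial^\alpha F_0(u)|\le C_\alpha|u|^{-|\alpha|}\qquad\text{for }h/2\le|u|\le4D.\tag{6.6}$$

Set $f_0(u)=|u|F_0(u)$.

*Step 2: moving the zero.* For large $B$ we have $\delta\le h/4$. On the region in (6.6), put

$$q(u)=F_0(u)\Big(\frac{|u|}{|u-\delta e|}-1\Big).$$

The bracket equals $\int_0^\delta\partial_t(|u|/|u-te|)\,dt$. The integrand is smooth and homogeneous of degree $-1$ in $(u,t)$ on the cone $|t|\le|u|/2$. With (6.6), this gives $|\partial^\alpha q(u)|\le C_\alpha\delta|u|^{-1-|\alpha|}$.

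Let $\varrho_k=2^kh$ for $0\le k\le k_*$, where $D\le\varrho_{k_*}<2D$. For $|u|\le D$, telescoping gives

$$(1-\chi(u/h))\,q(u)=\sum_{k=0}^{k_*}q(u)\Big[\chi\Big(\frac u{2\varrho_k}\Big)-\chi\Big(\frac u{\varrho_k}\Big)\Big]=\sum_{k=0}^{k_*}\frac\delta{\varrho_k}\,a_k\Big(\frac u{\varrho_k}\Big).$$

The functions $a_k$ defined by the summands are smooth and supported in $\{1/2\le|u|\le2\}$. By the bound on $\partial^\alpha q$, they satisfy $\|a_k\|_{C^{d+3}}\le C$. Apply Lemma 19 to each of them and rescale $s$. For $|u|\le D$ this yields

$$(1-\chi(u/h))\,q(u)=\iint|b'u-s|\,\lambda(b,s)\,ds\,\nu(db),$$

where $\lambda(b,s)=\sum_k\delta\varrho_k^{-3}\,\widetilde a_k(b,s/\varrho_k)$. Splitting the sum at $\varrho_k=h+|s|$, we find

$$|\lambda(b,s)|\le C\delta\sum_k\frac{\varrho_k}{(\varrho_k+|s|)^4}\le\frac{C\delta}{(h+|s|)^3}\le\frac{C\epsilon h^2}{(h^2+s^2)^{3/2}}.$$

For small $\epsilon$, the measure $\pi_1=\pi_0+\lambda\,ds\,d\nu$ therefore satisfies $0\le\pi_1\le2\pi_0$.

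Set $f_1(u)=|u-\delta e|\,(1+J_{\pi_1}(u))$. For $|u|\le D$, the definition of $q$ gives

$$f_1(u)-f_0(u)=\chi(u/h)\,F_0(u)\,\big(|u-\delta e|-|u|\big).$$

In particular,

$$|f_1(u)-f_0(u)|\le C\delta\,\mathbb 1\{|u|\le h\}.\tag{6.7}$$

*Step 3: quadratic maps.* Put $u_0=0$ and $u_1=\delta e$. There is a constant $\gamma$ such that $|x|=\gamma\int|a'x|\,\nu(da)$ for all $x$. The measures $\nu$, $\pi_0$ and $\pi_1$ have finite first moments. They can therefore be approximated in $W_1$ by finitely supported measures $\bar\nu$, $\bar\pi_0$ and $\bar\pi_1$ with the same masses.

Write $\mathsf n(x)=\gamma\int|a'x|\,\bar\nu(da)$. Choose the approximations so close that $|x|/2\le\mathsf n(x)\le2|x|$ and, for $|u|\le D$ and $l=0,1$,

$$J_{\bar\pi_l}(u)\le C,\qquad|\bar f_l(u)-f_l(u)|\le\epsilon B^{-1/2},\tag{6.8}$$

where $\bar f_l(u)=\mathsf n(u-u_l)(1+J_{\bar\pi_l}(u))$.

List the polynomials

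$$\gamma\,\bar\nu\{a\}\;a'(u-u_l),\qquad\gamma\,\bar\nu\{a\}\,\bar\pi_l\{(b,s)\}\;a'(u-u_l)\,(b'u-s),$$

over the atoms $a$ of $\bar\nu$ and the atoms $(b,s)$ of $\bar\pi_l$. Let the $j$-th coordinate of $\mu_l$ be the $j$-th polynomial divided by $w_j$, and let the remaining coordinates be zero.

Then $\mu_l$ vanishes at $u_l$, and $\|\mu_l(u)\|=\bar f_l(u)\ge|u-u_l|/2$. At $u=u_l+x$, its linear part has norm $\mathsf n(x)(1+J_{\bar\pi_l}(u_l))\le C|x|$. Its quadratic part has norm at most $4|x|^2$. Hence both models belong to $\mathcal Q$, with true parameters $\theta_0+u_l$ and constants depending only on $d$.

*Step 4: testing.* The squared Hellinger distance is subadditive over independent observations. Condition on the design and use (6.5), (6.7) and (6.8). The squared Hellinger distance between the two experiments is at most

$$IM\,\mathbb E\sum_{i=1}^P(\bar f_1-\bar f_0)^2(\theta_i-\theta_0)\le CI\,\big(B\delta^2h^d+\epsilon^2\big)\le CI\epsilon^2.$$

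For small $\epsilon$ this is at most $1/4$. The two-point bound applies with separation $\delta=\epsilon B^{-2/(4+d)}$. Q.E.D.

## References

Akhavan, A., D. Gogolashvili, and A. B. Tsybakov (2022). "Estimating the Minimizer and the Minimum Value of a Regression Function under Passive Design". arXiv:2211.16457.

Belitser, E., S. Ghosal, and H. van Zanten (2012). "Optimal Two-Stage Procedures for Estimating Location and Size of the Maximum of a Multivariate Regression Function". In: *The Annals of Statistics* 40, pp. 2850–2876.

Chen, L. H. Y., L. Goldstein, and Q.-M. Shao (2011). *Normal Approximation by Stein's Method*. Springer.

Cheng, M.-Y. and M. Raimondo (2008). "Kernel Methods for Optimal Change-Points Estimation in Derivatives". In: *Journal of Computational and Graphical Statistics* 17, pp. 56–75.

Dedecker, J. and E. Rio (2008). "On Mean Central Limit Theorems for Stationary Sequences". In: *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 44, pp. 693–726.

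Fernandes, M., E. Guerre, and E. Horta (2021). "Smoothing Quantile Regressions". In: *Journal of Business & Economic Statistics* 39, pp. 338–357.

Forneron, J.-J. (2023). "Noisy, Non-Smooth, Non-Convex Estimation of Moment Condition Models". arXiv:2301.07196.

Goldenshluger, A., A. Tsybakov, and A. Zeevi (2006). "Optimal Change-Point Estimation from Indirect Observations". In: *The Annals of Statistics* 34, pp. 350–372.

Gray, R. M. (1988). *Probability, Random Processes, and Ergodic Properties*. Springer.

Gutmann, M. U. and J. Corander (2016). "Bayesian Optimization for Likelihood-Free Inference of Simulator-Based Statistical Models". In: *Journal of Machine Learning Research* 17.125, pp. 1–47.

Haber, S. (1966). "A Modified Monte-Carlo Quadrature". In: *Mathematics of Computation* 20, pp. 361–368.

Ibragimov, I. A. (1962). "Some Limit Theorems for Stationary Processes". In: *Theory of Probability and Its Applications* 7, pp. 349–382.

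Martinoli, M. (2025). *Nonparametric Minimum-Distance Estimation of Simulation Models*. LEM Working Paper 2025/06, Scuola Superiore Sant'Anna.

McFadden, D. (1989). "A Method of Simulated Moments for Estimation of Discrete Response Models Without Numerical Integration". In: *Econometrica* 57, pp. 995–1026.

Ongie, G., R. Willett, D. Soudry, and N. Srebro (2020). "A Function Space View of Bounded Norm Infinite Width ReLU Nets: The Multivariate Case". In: *International Conference on Learning Representations*.

Pakes, A. and D. Pollard (1989). "Simulation and the Asymptotics of Optimization Estimators". In: *Econometrica* 57, pp. 1027–1057.

Park, J. (2023). "Scalable Simulation-Based Inference for Implicitly Defined Models Using a Metamodel for Monte Carlo Log-Likelihood Estimator". arXiv:2311.09446.

Pollard, D. (1980). "The Minimum Distance Method of Testing". In: *Metrika* 27, pp. 43–70.

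Polyak, B. T. and A. B. Tsybakov (1990). "Optimal Order of Accuracy of Search Algorithms in Stochastic Optimization". In: *Problems of Information Transmission* 26, pp. 126–133.

Seri, R., S. Centorrino, and M. Bernasconi (2019). "Nonparametric Estimation and Inference in Economic and Psychological Experiments". arXiv:1904.11156.

Stone, C. J. (1980). "Optimal Rates of Convergence for Nonparametric Estimators". In: *The Annals of Statistics* 8, pp. 1348–1360.

Tsybakov, A. B. (1990). "Locally-Polynomial Algorithms of Passive Stochastic Approximation". In: *Problems of Control and Information Theory* 19, pp. 181–195.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
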